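# When Do Causal Relations Reduce the Price of Delay? Non-stationary Semi-Bandits with Node-Dependent Reporting Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causal network, a node that reports late still leaves a trace in the reports of its descendants. We ask how much regret this trace can save. We study the non-stationary combinatorial semi-bandit with causally related rewards, and give each node its own delay distribution. We determine the minimax regret for every graph and every family of delay distributions, up to a polylogarithmic factor and constants that depend on the weighted graph. For generic edge weights, the rate is governed by sinks and vertex-disjoint paths. With $\Upsilon$ changes in $T$ rounds and constant delays of at most $T/\Upsilon$, it is $\sqrt{\Upsilon T}+\Upsilon d_1+(\Upsilon^2Td_2)^{1/3}$. Here $d_1$ is the largest delay of a sink, and $d_2$ is at most the largest delay of a node with fewer than two children. Random delays produce a continuum of further exponents. An unknown graph adds the delay of the slowest node once, rather than once per change.

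## I. Introduction

Decisions about a network often rest on reports that arrive at different times. In an epidemic, for example, one region may publish its case counts daily while another is weeks behind. If infections travel from the second region to the first, the early counts already contain information about the missing ones. Such information matters most in a changing environment, where late reports may be obsolete on arrival.

Ghoorchian and Maghsudi [1] introduced a semi-bandit model that combines delay, change points, and a Structural Equation Model (SEM). They argue that learning the causal relations mitigates the delay. In their protocol, however, all nodes report together, so no report can stand in for another. We let each node have its own delay and ask: *which delays does the causal graph make harmless, and what do the others cost?*

We answer with a formula for the minimax regret and a graph criterion that evaluates it. For constant delays and generic weights, there are three regimes.

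- A delay at a sink is paid in full after every change.
- A delay $d$ at any other node costs at most $(\Upsilon^2Td)^{1/3}$. This cost is incurred when late nodes share a bottleneck and can mask one another.
- If all nodes with fewer than two children report promptly, the other delays cost nothing. Two prompt nodes can then serve a network of any size.

For random delays, the rate depends on the lower tail of the distributions. The maximum and the median can both give the wrong exponent.

### A. Related Works

The SEM semi-bandit originates in [2]. It has been extended to changing graphs [3] and nonlinear relations [4]. For a common delay, [1] proves a gap-dependent bound for a discounted index policy, and handles random delays through their maximum. Corollary 1 below gives the minimax rate in that model for every delay distribution.

For ordinary piecewise-stationary bandits with constant delay $D$, Vernade, György, and Mann [5] give a lower bound of order $\min\{T,\sqrt{\Upsilon T}+\Upsilon D\}$. They reduce the dependence on $D$ by using immediate signals, given which the reward is stationary. Related models appear in [6], [7]. Our early reports need not determine the payoff, and may mix the rewards of several arms. Quantile bounds for stationary problems with arm-dependent delays are proved in [8], [9]. There, one arm's feedback arrives as a whole.

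The distinction between comparing two actions by playing them and comparing them by playing other, costly actions comes from partial monitoring [10], [11]. The classification theorems in those papers have neither delays nor change points. We borrow checks at geometric scales from [12], hidden changes in rarely explored windows from [13], and the center-of-gravity method from [14]. Vertex-disjoint paths also govern the identification of partially measured networks [15]. To our knowledge, regret under node-dependent delays in an SEM has not been characterized before.

Section II defines the problem and the rate. Section III presents the policy, Section IV states the results, and Section V evaluates them on three networks. Section VI concludes, and the Appendix contains the proofs.

## II. Problem Formulation

There are $N$ base arms, which are the nodes of a directed acyclic graph. Its weighted adjacency matrix $A$ is nonnegative, with $A[v,l]>0$ exactly when $l\to v$ is an edge. A *sink* is a node without children. Paths are directed and may have length zero.

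The reward vectors $b_t\in[0,1]^N$ are independent over time, and their laws are fixed before play. Their mean $\beta_t$ changes at most $\Upsilon$ times in $T$ rounds, where $1\le\Upsilon<T$. We write
$$L=\lceil T/(\Upsilon+1)\rceil .$$

**Game Protocol:** In round $t$, the agent chooses $x_t\in\{0,1\}^N$ with at most $s$ ones, where $1\le s<N$. We identify $x_t$ with a set of arms. The SEM produces
$$z_t=\operatorname{diag}(b_t)x_t,\qquad y_t=Ay_t+z_t .$$
Node $v$ delivers the time-stamped *report* $(z_t[v],y_t[v])$ at the end of round $t+D_t[v]$.

The delay vectors $D_t\in\{0,1,\dots,\infty\}^N$ are i.i.d. and independent of the rewards. Their coordinates may be dependent. We set
$$p_v(\ell)=\mathbb P(D_t[v]<\ell).$$
The protocol of [1] is the case in which all coordinates of $D_t$ coincide. The agent knows $s$, $T$, $\Upsilon$, and the delay law. We consider both known and unknown $A$.

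**Expected Regret:** Let $B=(I-A)^{-1}$, $w_l=\sum_vB[v,l]\ge1$, and $W=\max_lw_l$. Put $X_t[l]=w_lb_t[l]$ and $m_t=\mathbb EX_t\in[0,W]^N$. The payoff is $\mathbf 1^\top y_t=X_t^\top x_t$, and the regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_x m_t^\top x-m_t^\top x_t\Big).$$
Let $\mathcal R_T^*$ be the minimax regret over reward laws when $A$ is known.

**Hidden Shifts:** For a set of nodes $F$, define
$$c_l^F=w_l^{-1}\big(\mathbb 1\{v=l\},\,B[v,l]\big)_{v\in F}\in[0,1]^{2|F|}.$$
The reports of $F$ for round $t$ form the vector $\sum_{l\in x_t}X_t[l]\,c_l^F$. Note that $c_l^F\ne0$ exactly when $l$ has a path to $F$.

Let $F_0\supseteq F_1\supseteq F_2$. A *hidden shift* for $(F_0,F_1,F_2)$ consists of distinct arms $i,j$, a set $S$ of $s-1$ other arms, and a vector $h$ supported on $S\cup\{i,j\}$, such that $h_i\ne h_j$ and
$$\sum_{l\in S\cup\{j\}}h_lc_l^{F_0}=0,\qquad \sum_{l\in S\cup\{i\}}h_lc_l^{F_1}=0,\qquad h_lc_l^{F_2}=0\ \text{ for all }l.\tag{1}$$
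We call $S\cup\{j\}$ the *incumbent* and $S\cup\{i\}$ the *challenger*. Adding $h$ to the rewards changes the gap between them. Yet it is invisible to $F_0$ under the incumbent, to $F_1$ under the challenger, and to $F_2$ under every action.

**The Rate:** For $U>0$ and an integer $\ell$ with $U\le\ell\le L$, let
$$F_0=\Big\{v:p_v(\ell)>\frac{\ell}{U^2}\Big\},\quad F_1=\Big\{v:p_v(\ell)>\frac{L}{U^2}\Big\},\quad F_2=\Big\{v:p_v(\ell)>\frac{L\ell}{U^3}\Big\}.\tag{2}$$
These sets are nested. Call $(U,\ell)$ *hard* if they admit a hidden shift, and define
$$V=\sup\{U:\ (U,\ell)\text{ is hard for some }\ell\}.\tag{3}$$
The pair $(\sqrt L,L)$ is hard, because all three sets are then empty. Hence $\sqrt L\le V\le L$.

The thresholds have the following meaning. A change of size $\varepsilon=U/\ell$ costs $U$ if it goes unnoticed for $\ell$ rounds. Suppose the agent can afford regret $U$ per $L$ rounds. Within $\ell$ rounds, it can play the incumbent $\ell$ times, a challenger that trails by $\varepsilon$ about $\ell^2/L$ times, and other actions about $U\ell/L$ times. The sets (2) contain the nodes that turn these three budgets into more than $\varepsilon^{-2}$ timely reports.

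## III. Decision-Making Strategy

The policy has two components. The first learns the columns of $B$, and is omitted when $A$ is known. The second holds a guess of $m_t$ until a test refutes it. They share time through the residues modulo $M=N^2\lceil\log_2(2T)\rceil$.

### A. Learning the Graph from Probes

In each round divisible by $M$, with probability $T^{-1/2}$, the agent plays a uniformly random singleton $\{l\}$. If $z_t[l]>0$, the complete reports of this probe reveal the column $B[\cdot,l]=y_t/z_t[l]$.

Let $\mathcal K$ be the set of arms whose columns have been revealed. In all other rounds, the agent runs Algorithm 1 on the arms in $\mathcal K$, and restarts it whenever $\mathcal K$ grows. It computes (3) and the constants below using these arms only, which requires only their columns. While $|\mathcal K|\le s$, it plays $\mathcal K$.

### B. Selecting Decision Vectors by Guessing and Testing

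Set $U=\lfloor V\rfloor+1$. If $U>L$, any policy meets our upper bound, so assume $U\le L$. Let $R$ be the largest integer with $2^RU\le L$. For $r=0,\dots,R$, put
$$\ell_r=2^rU,\qquad \varepsilon_r=2^{1-r}W .$$

Fix $r$, $i$, $j$, and $S$. The pair $(U,\ell_r)$ is not hard, so $h_j-h_i$ vanishes whenever all the linear forms in (1) vanish. It is therefore a linear combination of these forms. Evaluated at $h=m_t$, the forms are the mean reports of

- $F_0$ under the incumbent,
- $F_1$ under the challenger, and
- $F_2$ under the singletons in $S\cup\{i,j\}$.

We use a combination whose coefficients have minimal $\ell_1$-norm. Let $\kappa\ge1$ bound this norm over all choices of $(F_0,F_1,F_2,i,j,S)$ for which a combination exists. There are finitely many choices, so $\kappa$ depends only on $A$ and $s$. Define
$$\Lambda=\lceil48s^2\kappa^2\log(8N^2T^2)\rceil,\qquad \Gamma=(s+3)M\Lambda,\qquad Q=\lceil3N\log(8T)\rceil .$$

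A *test of type* $(i,j,r)$ uses one residue class within a *block* of $\Gamma\ell_r$ consecutive rounds. In this order, it plays

1. the incumbent $n_0=\Lambda\ell_r$ times;
2. the challenger $n_1=\Lambda\lceil\ell_r^2/L\rceil$ times;
3. each of the $s+1$ singletons $n_2=\Lambda\lceil U\ell_r/L\rceil$ times;
4. the incumbent in its remaining rounds.

These plays fit because $n_1,n_2\le n_0$. The test estimates each required mean report of node $v$ by averaging
$$\text{report}\times\mathbb 1\{D_t[v]<\ell_r\}/p_v(\ell_r)$$
over the corresponding plays in steps 1–3. The linear combination then gives an estimate $\bar g$ of $m_t[j]-m_t[i]$. It is available at most $\ell_r-1$ rounds after the block ends.

**Algorithm 1: Cut-SEM.** Set $P=[0,W]^N$ and repeat the following *phase*.

1. Let $\hat m$ be the centroid of $P$. Let $\hat S$ contain $s$ largest coordinates of $\hat m$. For $i\notin\hat S$ and $j\in\hat S$, put $\hat g_{ij}=\hat m[j]-\hat m[i]\ge0$.
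2. Assign a distinct nonzero residue modulo $M$ to each type $(i,j,r)$ with $\hat g_{ij}\le\varepsilon_r$. From the start of the phase, run each such test in consecutive blocks, with $S=\hat S\setminus\{j\}$. Play $\hat S$ in unassigned rounds.
3. End the phase as soon as some test returns $|\bar g-\hat g_{ij}|>\varepsilon_r/4$. Using one such test, replace $P$ by
$$\{m\in P:\ (\bar g-\hat g_{ij})(m[j]-m[i]-\hat g_{ij})\ge0\}.$$
Discard all pending tests.
4. After every $Q$-th phase, reset $P$ to $[0,W]^N$.

## IV. Theoretical Analysis

**Theorem 1.** *For every $A$ and $s$ there is $c>0$ such that, for all $T$, $\Upsilon$, and delay laws,*
$$c\,(\Upsilon+1)V\ \le\ \mathcal R_T^*\ \le\ C\,W\kappa^2s^4N^3\log^3(NT)\,(\Upsilon+1)V,$$
*where $C$ is an absolute constant. Algorithm 1 attains the upper bound. The lower bound holds even with independent arms.*

*Proof.* See Appendix B.1 and B.2. ∎

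We next express $V$ through the graph. Let $\rho_F(Z)$ be the maximum number of vertex-disjoint paths from the set $Z$ to the set $F$. *Generic* weights are those outside the zero set of a nonzero polynomial determined by the graph.

**Theorem 2.** *For generic weights, nested sets $(F_0,F_1,F_2)$ admit a hidden shift if and only if (a) or (b) holds.*

*(a) Some sink lies outside $F_1$.*

*(b) There are distinct nodes $i,j$ and a set $S$ of at most $s-1$ other nodes such that*

- *(bottleneck) $i\notin F_1$ and $\rho_{F_1}(\{i,j\})=1$;*
- *(masking) $S\cup\{j\}$ is disjoint from $F_0$, and $\rho_{F_0}(S\cup\{j\})=\rho_{F_0}(S)$;*
- *no node of $S\cup\{i,j\}$ has a path to $F_2$.*

*If $F_1$ contains every node with fewer than two children, neither condition holds.*

*Proof.* See Appendix B.3. ∎

Define the rate of a single node by
$$V_v=\max_{1\le\ell\le L}\min\big\{\ell,\sqrt{L/p_v(\ell)}\big\}.$$
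For constant delays $D[v]$, let $F(d)=\{v:D[v]\le d\}$. Let $d_1$ be the largest delay of a sink. Let $d_2$ be the least $d\ge0$ for which $(F(d),F(d),\emptyset)$ admits no hidden shift.

**Corollary 1.**

*(i) If all nodes have the same delay distribution, then $V=V_v$ for every graph.*

*(ii) For generic weights,*
$$\max_{v\text{ a sink}}V_v\ \le\ V\ \le\max_{v\text{ with at most one child}}V_v .$$

*(iii) For constant delays,*
$$V=\max\Big\{\sqrt L,\ \min\{d_1,L\},\ \big(L\min\{d_2,L\}\big)^{1/3}\Big\}.$$
*For generic weights, $d_2$ is at most the largest delay of a node with at most one child.*

*Proof.* See Appendix B.4. ∎

Part (i) shows that in the protocol of [1], the graph affects only the constants. Part (iii) gives the formula in the abstract.

Finally, let $D_*$ be the least $d\in\{0,1,\dots,\infty\}$ with $\mathbb P(\max_vD_t[v]\le d)\ge1/2$. For constant delays, this is the largest delay.

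**Theorem 3.** *Without knowing the edges or their weights, the policy of Section III satisfies*
$$\mathcal R_T\le C'\big[\log^3(NT)\,(\Upsilon+1)V+\min\{D_*,T\}\big],$$
*where $C'$ depends only on $A$ and $s$.*

*For constant delays, the last term is necessary. For every $A$ and $\lambda\in(1,2]$, there is a matrix $A'$ with the same edges, and with weights within a factor $\lambda$ of those of $A$, such that every policy has worst-case regret at least $c'\min\{D_*,T\}$ on $A$ or on $A'$. Here $c'>0$ depends only on $A$, $s$, and $\lambda$.*

*Proof.* See Appendix B.5. ∎

## V. Analytical Examples

We evaluate $V$ on three networks with generic weights, $N\ge5$, and $s\ge2$. Two *collector* nodes report immediately, and the other nodes are late. The late nodes have no children in the first network. In the second, they all point to the same collector. In the third, they all point to both collectors.

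Fix $1\le D\le L$. The late nodes either have constant delay $D$, or have $p(\ell)=\min\{1,(\ell/D)^\alpha\}$ for some $\alpha>0$. The case $\alpha=1$ is the uniform distribution. Up to constants depending on $\alpha$, the rate $V$ is the larger of $\sqrt L$ and the entry below.

| Delay of late nodes | No edges | One collector | Two collectors |
|---|---|---|---|
| Constant | $D$ | $(LD)^{1/3}$ | $\sqrt L$ |
| $\alpha>1$ | $(LD^\alpha)^{1/(\alpha+2)}$ | $(L^{\alpha-1}D^\alpha)^{1/(3\alpha-1)}$ | $\sqrt L$ |
| $\alpha\le1$ | $(LD^\alpha)^{1/(\alpha+2)}$ | $\sqrt L$ | $\sqrt L$ |

**Derivation:** The first and third networks follow from Corollary 1(ii). For the second, take $U>\sqrt L$, so that both collectors lie in $F_1$. Condition (b) of Theorem 2 requires the collectors to lie outside $F_2$ and the late nodes to lie outside $F_0$. When this holds, any three late nodes provide $i$, $j$, and a one-element set $S$. Therefore
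$$V=\max\Big\{\sqrt L,\ \max_{\ell\le L}\min\big\{(L\ell)^{1/3},\sqrt{\ell/p(\ell)}\big\}\Big\}.$$
For constant delay, take $\ell=D$. For $\alpha\le1$, we have $\ell/p(\ell)\le L$. For $\alpha>1$, equate the two inner terms.

**Changes as Frequent as the Delay:** Take $D=L$. With constant delay, the three networks have rates $L$, $L^{2/3}$, and $L^{1/2}$. Thus the edges turn linear regret into the undelayed rate. With $\alpha=2$, the rates are $L^{3/4}$, $L^{3/5}$, and $L^{1/2}$. With uniform delays, one collector already suffices. In all these cases, the maximum and median delays are of order $L$.

## VI. Conclusion

Causal relations reduce the order of the regret only when nodes have different delay distributions. We determined this reduction for every graph and delay law. Sinks cannot be bypassed, bottlenecks can be bypassed at a price, and branching nodes can be bypassed for free.

The result has limits. The constants depend on the edge weights and can be large when signals attenuate along long paths. The lower bound uses continuous rewards and leaves a polylogarithmic gap. The policy needs $\Upsilon$ and the delay law, and we make no claim of computational efficiency.

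## VII. Appendix

### A. Notations

A *segment* is a maximal interval on which $m_t$ is constant. An *epoch* is a group of $Q$ phases between resets of $P$. A *piece* is a nonempty intersection of a phase and a segment. A test is *clean* if its block lies within one segment.

Write $g_t(i,j)=m_t[j]-m_t[i]$. Let $\mathcal G$ be the event that every completed clean test of every type $(i,j,r)$ satisfies $|\bar g-g_t(i,j)|\le\varepsilon_r/8$, where $t$ is any round of its block.

We use three classical results.

- **Grünbaum's theorem [16].** A closed half-space whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
- **The Lindström–Gessel–Viennot lemma [17].** For $|Y|=|Z|$, the minor $\det B[Y,Z]$ is a signed sum, over systems of $|Z|$ vertex-disjoint paths from $Z$ to $Y$, of the products of their edge weights.
- **Menger's theorem.** The number $\rho_F(Z)$ is the minimum size of a vertex set meeting all paths from $Z$ to $F$.

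### B. Main Results

**Lemma 1.** $\mathbb P(\mathcal G)\ge1-1/T$.

*Proof.* Condition on the past at the first round used by a clean test. Its plan is then fixed. Define its estimate as if the plan were completed, even if the phase ends earlier.

For $a\in\{0,1,2\}$ and $v\in F_a$, the thresholds (2) give
$$n_a\,p_v(\ell_r)\ge\Lambda\ell_r^2/U^2=\Lambda4^r .$$
Write $p=p_v(\ell_r)$. Each report coordinate lies in $[0,sW]$. Hence the weighted observations are independent, unbiased, bounded by $sW/p$, and have second moments at most $s^2W^2/p$.

Put $\theta=\varepsilon_r/(8\kappa)\le sW$. By Bernstein's inequality, an average errs by more than $\theta$ with probability at most
$$2\exp\Big(-\frac{n_ap\,\theta^2}{3s^2W^2}\Big)\le2\exp\Big(-\frac{\Lambda}{48s^2\kappa^2}\Big)\le\frac1{4N^2T^2}.$$
A test uses at most $2N(s+3)\le4N^2$ averages, and its coefficients have $\ell_1$-norm at most $\kappa$. It therefore errs by more than $\varepsilon_r/8$ with probability at most $T^{-2}$. Distinct tests have distinct first rounds, so a union bound finishes the proof. ∎

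**Lemma 2.** *On $\mathcal G$, there are at most $(\Upsilon+1)Q$ phases.*

*Proof.* Suppose a completed epoch lies within a segment with mean $m$. All of its $Q$ cuts come from clean tests. For a cut of type $(i,j,r)$, we thus have
$$\operatorname{sign}(\bar g-\hat g_{ij})\,(m[j]-m[i]-\hat g_{ij})>\varepsilon_r/8 .$$
The cut keeps every point within sup-distance $\varepsilon_r/16$ of $m$, and $\varepsilon_r/16\ge W/(8T)$. With $\tau=1/(8T)$, the set $(1-\tau)m+\tau[0,W]^N$ therefore survives all $Q$ cuts.

This set has relative volume $\tau^N$. By Grünbaum's theorem, the surviving relative volume is at most $(1-1/e)^Q<\tau^N$, a contradiction. So each completed epoch contains a change, and at most $\Upsilon$ epochs are completed. ∎

#### B.1. Proof of Theorem 1: Upper Bound

If $U>L$, the regret is at most $sWT\le sW(\Upsilon+1)U$. Assume $U\le L$.

For the guess in force in round $t$, define
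$$E_t=\max\big\{|g_t(i,j)-\hat g_{ij}|:\ i\notin\hat S,\ j\in\hat S,\ |g_t(i,j)-\hat g_{ij}|\ge\hat g_{ij}\big\},$$
with $\max\emptyset=0$. Then $E_t\le2W=\varepsilon_0$, and every pair $i\notin\hat S$, $j\in\hat S$ satisfies
$$-E_t\le g_t(i,j)\le2\hat g_{ij}+E_t .$$
Some optimal set has size $s$ and differs from $\hat S$ by at most $s$ swaps. Hence the incumbent loses at most $sE_t$. A challenger in a test of scale $r$ loses at most $(s+1)E_t+2\varepsilon_r$. A singleton loses at most $sW$.

Since $U>\sqrt L$, the ceilings in $n_1$ and $n_2$ cost at most a factor of two. Each test starts with $n_0$ incumbent plays. So in any initial part of a test, challengers make up a fraction at most $2\ell_r/L$, and singletons a fraction at most $2(s+1)U/L$. Using $\varepsilon_r\ell_r=2WU$ and $T/L\le\Upsilon+1$, the total loss is at most
$$(s+1)\sum_tE_t+12s^2W(\Upsilon+1)U.\tag{4}$$

We bound $\sum_tE_t$ on $\mathcal G$. Rounds with $E_t\le\varepsilon_R/2$ contribute at most $2W(\Upsilon+1)U$, because $\varepsilon_R/2<2WU/L$.

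On each piece, $E_t$ is constant. Consider a piece with $E_t\in(\varepsilon_r/2,\varepsilon_r]$, and let $(i,j)$ attain the maximum. Then $\hat g_{ij}\le\varepsilon_r$, so tests of type $(i,j,r)$ are running. Any such test whose block lies in the piece returns
$$|\bar g-\hat g_{ij}|>\varepsilon_r/2-\varepsilon_r/8>\varepsilon_r/4,$$
which ends the phase. The piece therefore lasts at most $(2\Gamma+1)\ell_r$ rounds and contributes at most $2(2\Gamma+1)WU$.

By Lemma 2, there are at most $2(\Upsilon+1)Q$ pieces. Thus (4) is $O(sWQ\Gamma(\Upsilon+1)U)$ on $\mathcal G$. By Lemma 1, the complement of $\mathcal G$ contributes at most $sW$ in expectation. Finally, $U\le2V$ and $Q\Gamma=O(\kappa^2s^3N^3\log^3(NT))$. ∎

#### B.2. Proof of Theorem 1: Lower Bound

Fix a hard pair $(U,\ell)$ and a hidden shift, normalized so that $\|h\|_\infty=1$ and $\eta=h_i-h_j>0$. There are finitely many triples $(F_0,F_1,F_2)$. Fixing one shift for each triple that admits one, we bound $\eta$ below in terms of $A$ and $s$. Put
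$$c_0=\frac1{500N},\qquad \varepsilon=\frac{c_0U}{\ell},\qquad c_1=\frac{c_0\eta}{32}.$$

**Reward laws.** Let the $\xi_l$ be independent with density $f(u)=8\cos^2(4\pi u)$ on $[-1/8,1/8]$. The *base law* is
$$X[l]=\tfrac34+\xi_l\ \ (l\in S),\qquad X[j]=\tfrac12+\xi_j,\qquad X[i]=\tfrac12-\tfrac{\eta\varepsilon}2+\xi_i,$$
with all other coordinates zero. The *shifted law* is that of $X+\varepsilon h$. Both are supported in $[0,1]^N$, so both are admissible because $w_l\ge1$.

Under the base law, the incumbent is optimal, the challenger loses $\eta\varepsilon/2$, and every other action loses at least $1/4$. Under the shifted law, every action except the challenger loses at least $\eta\varepsilon/2$.

Since $\|(\sqrt f)'\|_2=4\pi$, we have $\|\sqrt{f(\cdot-a)}-\sqrt f\|_2\le4\pi|a|$. Squared Hellinger distance is subadditive over products. Hence $n$ independent samples from the two laws satisfy
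$$\mathrm{TV}\le4\pi\varepsilon\sqrt{nN}.\tag{5}$$

**One interval.** Fix a policy, an interval of $L$ rounds, and the environment before it. We show that some environment on the interval causes expected regret at least $c_1U$ there. It will use the base law, followed by at most one switch to the shifted law.

If the base law alone causes this regret, we are done. Otherwise, consider $\lfloor L/\ell\rfloor\ge L/(2\ell)$ disjoint windows of length $\ell$. One of them has expected regret at most $2c_1U\ell/L$ under the base law.

In this window, let $N_1$ count challenger plays, and let $N_2$ count plays of actions other than the incumbent and challenger. Write $\mathbb P_0$ and $\mathbb E_0$ for the base environment. Then
$$\mathbb E_0N_1\le\frac{\ell^2}{8L}\le\frac\ell8,\qquad \mathbb E_0N_2\le\frac{U\ell}{L}.$$

Call a round $t$ of the window *revealing* if some node $v$ has $D_t[v]<\ell$ and $\sum_{l\in x_t}h_lc_l^{\{v\}}\ne0$. By (1), such a node lies outside $F_0$ under the incumbent, outside $F_1$ under the challenger, and outside $F_2$ under any action. The vector $D_t$ is independent of $x_t$. By (2), the expected number of revealing rounds under $\mathbb P_0$ is therefore at most
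$$N\Big(\ell\cdot\frac{\ell}{U^2}+\frac{\ell^2}{L}\cdot\frac{L}{U^2}+\frac{U\ell}{L}\cdot\frac{L\ell}{U^3}\Big)=\frac{3N\ell^2}{U^2}.$$
Let $n=\lfloor24N\ell^2/U^2\rfloor$. Let $\mathcal E$ be the event that at most $n$ rounds are revealing and $N_1\le\ell/2$. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge1-\frac18-\frac14=\frac58$.

Let $\mathbb P_1$ switch to the shifted law at the start of the window. In a non-revealing round, the reports that can arrive within the window have the same joint law under $\mathbb P_0$ and $\mathbb P_1$. We can therefore simulate the window from two independent lists of i.i.d. reward vectors. Revealing rounds take the next vector from a list with the true law. All other rounds take it from a list with the base law.

In this simulation, $\mathcal E$ is determined by the first $n$ vectors of the first list and by independent randomness whose law is common to both environments. By (5),
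$$\mathbb P_1(\mathcal E)\ge\tfrac58-4\pi c_0N\sqrt{24}\ge\tfrac12 .$$
The expected regret in the window under $\mathbb P_1$ is at least $\frac12\cdot\frac\ell2\cdot\frac{\eta\varepsilon}2\ge c_1U$.

**All intervals.** The horizon contains $k=\lceil\Upsilon/2\rceil$ consecutive intervals of length $L$, and $k\ge(\Upsilon+1)/4$. Choose their environments in order, and keep the last law until round $T$. Later choices do not affect earlier regret. The result is a fixed environment with at most $2k-1\le\Upsilon$ changes and regret at least $kc_1U$. Taking the supremum over hard pairs completes the proof. ∎

#### B.3. Proof of Theorem 2

**Genericity.** Distinct systems of vertex-disjoint paths from a set $Z$ have distinct edge sets, and so give distinct monomials in the weights. By the Lindström–Gessel–Viennot lemma, generic weights therefore satisfy
$$\operatorname{rank}B[F,Z]=\rho_F(Z)\quad\text{for all }F,Z.\tag{6}$$
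Next, let $i\ne j$, and let $v$ be reachable from $i$. The polynomials $w_i$ and $w_j$ have constant term one. Thus the lowest-degree monomials of $B[v,i]w_j$ correspond to shortest paths from $i$ to $v$. Those of $B[v,j]w_i$, if any, correspond to shortest paths from $j$ to $v$. These monomials are different, so generic weights also satisfy
$$B[v,i]/w_i\ne B[v,j]/w_j.\tag{7}$$

**The criterion.** If a sink $i$ lies outside $F_1$, then $c_i^{F_1}=0$. The unit vector $h=e_i$ is then a hidden shift for any $j$ and $S$. From now on, assume that $F_1$ contains all sinks, so that $c_l^{F_1}\ne0$ for every $l$.

Suppose $h$ is a hidden shift. Restrict the first equation of (1) to $F_1$ and subtract it from the second. This gives
$$h_ic_i^{F_1}=h_jc_j^{F_1}.\tag{8}$$
Since $h_i\ne h_j$, both are nonzero. Remove from $S$ the nodes with $h_l=0$.

If $i\in F_1$, the $z[i]$-coordinate of (8) would force $h_i=0$. Hence $i\notin F_1$. In the same way, the $z$-coordinates of the first equation of (1) show that $S\cup\{j\}$ is disjoint from $F_0$.

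The $y$-coordinates show that $B[F_1,\{i,j\}]$ has rank one, and that $B[F_0,j]$ lies in the column span of $B[F_0,S]$. By (6), the bottleneck and masking conditions hold. The last equation of (1) excludes paths to $F_2$. This proves (b).

Conversely, assume (b). By masking and (6), we can choose $h$ on $S\cup\{j\}$ with $h_j=1$ that solves the first equation of (1). By the bottleneck condition and (6), we can choose $h_i$ to satisfy (8). The second equation of (1) follows. The third holds because there are no paths to $F_2$.

By (7), $c_i^{F_1}\ne c_j^{F_1}$, so $h_i\ne h_j$. Padding $S$ to size $s-1$ with other nodes, on which $h$ is zero, gives a hidden shift.

**Branching nodes.** Let $F_1$ contain every node with fewer than two children. Then (a) fails. Suppose $\rho_{F_1}(\{i,j\})=1$ for some $i\ne j$. By Menger's theorem, one node $u$ meets all paths from $\{i,j\}$ to $F_1$.

Consider the nodes other than $u$ all of whose paths to $F_1$ contain $u$. This set contains $i$ or $j$. Let $v$ be its last member in a topological order. Then $v\notin F_1$, so $v$ has a child $v'\ne u$. Every path from $v'$ to $F_1$ extends to a path from $v$, and so contains $u$. This contradicts the choice of $v$. ∎

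#### B.4. Proof of Corollary 1

For $U\le\ell$, a node $v$ lies outside $F_1$ exactly when $U\le\sqrt{L/p_v(\ell)}$. A sink outside $F_1$ yields a hidden shift for arbitrary weights. Hence $V\ge V_v$ for every sink $v$.

**(i)** If $U>V_v$ and all delay distributions agree, then $F_0=F_1=[N]$. The $z$-coordinates in (1) force $h=0$, so $(U,\ell)$ is not hard.

**(ii)** If $U>V_v$ for every node $v$ with at most one child, all these nodes lie in $F_1$. Apply the last assertion of Theorem 2.

**(iii)** Let $\sqrt L<U\le\ell\le L$. Then $F_0=F_1=F(\ell-1)$. Also, $F_2=F(\ell-1)$ if $U^3>L\ell$, and $F_2=\emptyset$ otherwise.

A triple $(F,F,F)$ admits a hidden shift exactly when some sink lies outside $F$, since otherwise the last equation of (1) forces $h=0$. Enlarging the sets only removes hidden shifts. Therefore $(U,\ell)$ is hard exactly when
$$\ell\le d_1,\qquad\text{or}\qquad \ell\le d_2\ \text{ and }\ U^3\le L\ell .$$
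The inequalities $U^3\le L\ell$ and $U^2>L$ already imply $U\le\ell$. Maximizing $U$ gives the formula. The bound on $d_2$ follows from Theorem 2. ∎

#### B.5. Proof of Theorem 3

**Upper bound.** Let $\mathcal K_t$ be the known set in round $t$. The loss in that round is at most the loss relative to the best action within $\mathcal K_t$, plus $W\sum_{l\notin\mathcal K_t}\beta_t[l]$.

There are at most $N$ runs of Algorithm 1. Restricting the arms increases none of $V$, $W$, and $\kappa$. Conditionally on the history at its start, the bound of B.1 applies to each run continued to round $T$. Interrupting a run only removes nonnegative losses. Probes replace rounds whose feedback Algorithm 1 ignores, and cost at most $sW\sqrt T$ in expectation.

Fix an arm $l$. Call a probe of $l$ *successful* if $b_t[l]>0$ and all its reports have delay at most $D_*$. Let $\tau_l$ be the round of the first success, or $T$ if there is none.

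In a round divisible by $M$, success has conditional probability at least $\beta_t[l]/(2N\sqrt T)$, because $\mathbb P(b_t[l]>0)\ge\beta_t[l]$. The expected sum of these probabilities up to the first success is at most one. Therefore
$$\mathbb E\sum_{t\le\tau_l,\ M\mid t}\beta_t[l]\le2N\sqrt T .$$
An interval of $a$ rounds contains at least $a/M-1$ multiples of $M$. Apply this within each segment, and add the wait for the reports, to get
$$\mathbb E\sum_{t:\,l\notin\mathcal K_t}\beta_t[l]\le2MN\sqrt T+M(\Upsilon+1)+\min\{D_*,T\}.$$
Both $\sqrt T$ and $\Upsilon+1$ are at most $(\Upsilon+1)V$. Summing over $l$ proves the bound.

**Lower bound.** Let $v$ have the largest delay. If $v$ is a sink, take $A'=A$ and apply Theorem 1 with Corollary 1(iii).

Otherwise, let $j$ be a child of $v$. Let $G$ be the diagonal matrix with $\lambda$ at $v$ and one elsewhere. Set $A'=GAG^{-1}$ and $b'=Gb$. Under any action, $z'=Gz$ and $y'=Gy$. Hence every node except $v$ sends the same reports in both models. The arm values are related by
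$$m'[l]=m[l]+(\lambda-1)B[v,l]\,\beta[l].$$

Put $a=(\lambda-1)/(8w_v)$, and choose a set $S$ of $s-1$ nodes other than $v$ and $j$. Use constant deterministic rewards with $m[l]=1$ on $S$, $m[v]=1/4$, $m[j]=1/4+a$, and zero elsewhere. Both $b$ and $b'$ then lie in $[0,1]^N$.

By acyclicity, $B[v,j]=0$. So $m'[j]=1/4+a$ and $m'[v]=1/4+2a$, while $m'[l]\ge1$ on $S$. The optimal actions in the two models are $S\cup\{j\}$ and $S\cup\{v\}$, and in each model every other action loses at least $a$.

During the first $\min\{D_*,T\}$ rounds, the policy's actions have the same law in both models. The two regrets therefore sum to at least $a\min\{D_*,T\}$. ∎
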